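\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}{\mathbf{a}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\thetav}{\boldsymbol{\theta}}

\begin{document}
\title{Convergence of RIS-Enabled Over-the-Air Federated Learning: A Short Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air \emph{federated learning} (FL), the wireless channel adds up the gradients of the edge devices. The sum is corrupted by receiver noise, and it is biased when weak devices are left out. For systems assisted by a \emph{reconfigurable intelligent surface} (RIS), Liu, Yuan, and Zhang bounded the resulting training loss in terms of one design metric $d$. In this paper, we give a short self-contained proof of a stronger bound. All the gradients of a round lie in one ball. Its diameter controls the bias, its radius controls the noise, and one descent inequality finishes the argument. The original statement needs two amendments: an exponent is off by one, and a condition on $d$ is missing. We obtain the theorem with the corrected exponent for exactly those parameters for which it is true. From the second update onward, we also obtain it with the printed exponent, on twice the range of $d$ covered by the original argument. Counterexamples show that the unamended statement is false.
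\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model on data that never leave the edge devices \cite{McMahan}. A parameter server (PS) collects only the local gradients, and in fact needs only their weighted sum. Over-the-air aggregation delivers this sum directly, by letting the devices transmit at the same time \cite{Zhu,Yang}.

Since the signals must arrive aligned, the weakest channel determines the noise level of the sum. Dropping weak devices lowers the noise but biases the gradient. Liu, Yuan, and Zhang \cite{LYZ} eased this conflict with a reconfigurable intelligent surface (RIS). Their main result, \cite[Theorem 1]{LYZ}, bounds the training loss through a single function $d$ of the device selection, the receiver beamformer, and the RIS phases. Ref.~\cite{Kalarde} later adopted this bound as the basis of its own system design.

The proof in \cite{LYZ} uses two lemmas and two appendices, and it imports three estimates from Friedlander and Schmidt \cite{FS}. We know of no other proof, although related bounds are available. The closest is that of Yan \emph{et al.} \cite{Yan}, who add the squared selection bias and the noise power exactly. They assume equal data sizes, uniformly bounded gradients, and a fixed noise level, none of which is assumed in \cite{LYZ}. The authors in \cite{Chen,AS} absorb gradient-dependent errors into the contraction factor, as \cite{LYZ} does. The general theorem in \cite{AS}, however, requires a smaller learning rate than that of \cite{LYZ} when the noise grows with the gradient.

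In this paper, we derive the bound directly from the model. Our contributions are the following.
\begin{itemize}
\item We read both error terms off one ball that contains all the gradients of a round. A single chain of inequalities then bounds the loss for every system design. No result of \cite{LYZ} or \cite{FS} is assumed.
\item We deduce \cite[Theorem 1]{LYZ} by comparing terms. Our bound has $d/2$ where the original has $d$. This gain also yields the inequality with its printed exponent, which the original argument does not reach.
\item We show that the printed statement fails at the first update, and we determine exactly when the corrected statement holds.
\end{itemize}

Section~\ref{sec:model} recalls the system. Section~\ref{sec:analysis} presents the bound and compares its proof with earlier ones. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:end} concludes.

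\emph{Notation}: Vectors and matrices are set in bold, and $u[j]$ is entry $j$ of $\uv$. We write $\norm{\cdot}$ for the Euclidean norm, $(\cdot)^T$ and $(\cdot)^H$ for the transpose and its conjugate, and $\mathcal{CN}$ for the circular complex Gaussian law. Statements in \cite{LYZ} are cited from its arXiv version.

\section{System Model}\label{sec:model}
\subsection{FL System}
The model is that of \cite{LYZ}. There are $M$ devices, and device $m$ stores $K_m\geq 1$ of the $K$ training samples. Sample $k$ has a differentiable loss $\ell_k:\mathbb{R}^D\to\mathbb{R}$, and the goal is to minimize $F=\frac1K\sum_{k=1}^K\ell_k$.

Training starts from a fixed $\wv_0$ and runs for rounds $t=0,\dots,T-1$. In round $t$, let $\gv_m$ be the average of $\nabla\ell_k(\wv_t)$ over the samples of device $m$, so that $\nabla F(\wv_t)=\sum_{m=1}^M K_m\gv_m/K$. Only the devices in a nonempty set $\M$ are active, and together they hold $K_\M\triangleq\sum_{m\in\M}K_m$ samples. The PS forms an estimate $\hat{\mathbf r}$ of $\sum_{m\in\M}K_m\gv_m$ and, with learning rate $\lambda$, sets\footnote{The model is real, so the PS keeps the real part of its estimate. This is implicit in \cite{LYZ} and explicit in \cite{Kalarde}. We never use the fact that it halves the noise power.}
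\begin{align}\label{update}
\wv_{t+1}=\wv_t-\frac{\lambda}{K_\M}\operatorname{Re}\hat{\mathbf r}.
\end{align}

\subsection{RIS-Assisted Communication System}
Given the RIS phase vector $\thetav$, the direct and reflected paths from device $m$ to the $N$-antenna PS add up to a channel $\hv_m(\thetav)\in\mathbb{C}^N$. Its dependence on $\thetav$ plays no role below. If the active devices send $x_m[j]$ in slot $j$, the PS observes
\begin{align}
\yv[j]=\sum_{m\in\M}\hv_m(\thetav)x_m[j]+\nv[j],\qquad 1\leq j\leq D,
\end{align}
where the vectors $\nv[j]\sim\mathcal{CN}(\mathbf 0,\sigma_n^2\mathbf I_N)$ are independent across slots and rounds. The PS applies a unit-norm beamformer $\fv$. We put $c_m\triangleq\fv^H\hv_m(\thetav)$, which must be nonzero for $m\in\M$ for the scheme to be defined.

\subsection{Over-the-Air Model Aggregation}
Let $\bar g_m$ and $\nu_m^2=\norm{\gv_m}^2/D-\bar g_m^2$ be the mean and the variance of the entries of $\gv_m$. Both are reported to the PS without error. The transmit symbols and the estimate are
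\begin{align}
x_m[j]=p_m\frac{g_m[j]-\bar g_m}{\nu_m},\qquad
\hat r[j]=\frac{\fv^H\yv[j]}{\sqrt\eta}+\sum_{m\in\M}K_m\bar g_m .
\end{align}
For a power budget $P_0$, \cite[Theorem 1]{LYZ} prescribes\footnote{A device with $\nu_m=0$ stays silent, since its mean already determines its gradient. If this happens for all active devices, then $1/\eta=0$.}
\begin{align}\label{transceiver}
\frac1\eta=\max_{m\in\M}\frac{K_m^2\nu_m^2}{P_0|c_m|^2},\qquad p_m=\frac{K_m\sqrt\eta\,\nu_m}{c_m}.
\end{align}
Then $c_mx_m[j]/\sqrt\eta=K_m(g_m[j]-\bar g_m)$, so \eqref{update} reads
\begin{align}\label{step}
\wv_{t+1}=\wv_t-\lambda(\av+\zv),\qquad
\av\triangleq\sum_{m\in\M}\frac{K_m}{K_\M}\gv_m,\qquad
z[j]\triangleq\frac{\operatorname{Re}(\fv^H\nv[j])}{K_\M\sqrt\eta}.
\end{align}

\section{FL Performance Analysis}\label{sec:analysis}
We first recall the assumptions and the claim of \cite{LYZ}. We then state our bound and deduce the claim from it.

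\subsection{Assumptions and Preliminaries}
Ref.~\cite{LYZ} takes $\lambda=1/\omega$ and assumes the following, with $\mu,\omega,\alpha_2>0$ and $\alpha_1\geq0$.
\begin{description}
\item[A1] $F(\wv+\uv)\geq F(\wv)+\uv^T\nabla F(\wv)+\frac\mu2\norm{\uv}^2$ for all $\wv,\uv$.
\item[A2] $\norm{\nabla F(\wv+\uv)-\nabla F(\wv)}\leq\omega\norm{\uv}$ for all $\wv,\uv$.
\item[A3] $F$ is of class $C^2$.
\item[A4] $\norm{\nabla\ell_k(\wv_t)}^2\leq\alpha_1+\alpha_2\norm{\nabla F(\wv_t)}^2$ for every sample $k$ and every round $t$.\footnote{Ref.~\cite{LYZ} numbers the rounds from $1$ in A4 and from $0$ in its theorem. Its proof applies A4 at $\wv_0$, and so does ours.}
\end{description}
Let $\wv^\star$ minimize $F$, and put $\delta(\wv)\triangleq F(\wv)-F(\wv^\star)$ and $\Delta_t\triangleq\E[\delta(\wv_t)]$.

We need A1 and A2 only in their classical quadratic form \cite{Polyak,FS}, which we derive for completeness. Write $\gv=\nabla F(\wv)$. The quantity
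$F(\wv+\uv)-F(\wv)-\uv^T\gv=\int_0^1\uv^T(\nabla F(\wv+\tau\uv)-\gv)\,\mathrm{d}\tau$
lies between $\frac\mu2\norm{\uv}^2$ and $\frac\omega2\norm{\uv}^2$. Hence $\mu\leq\omega$, and completing the squares gives
\begin{align}\label{square}
-\frac{\norm{\gv}^2}{2\mu}\leq\delta(\wv+\uv)-\delta(\wv)\leq\frac{\norm{\gv+\omega\uv}^2-\norm{\gv}^2}{2\omega}.
\end{align}
Taking $\uv=\wv^\star-\wv$ on the left, and $\uv=-\gv/\omega$ together with $\delta\geq0$ on the right, we get
\begin{align}\label{range}
2\mu\,\delta(\wv)\leq\norm{\gv}^2\leq2\omega\,\delta(\wv).
\end{align}

Let $q\triangleq1-K_\M/K$ be the fraction of unused data. The design metric of \cite{LYZ} is
\begin{align}
d\triangleq4q^2+d_n,\qquad d_n\triangleq\frac{\sigma_n^2}{P_0K_\M^2}\max_{m\in\M}\frac{K_m^2}{|c_m|^2},
\end{align}
and the associated rate and bound are
\begin{align}\label{U}
\Psi\triangleq1-\frac\mu\omega(1-2\alpha_2d),\qquad
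U_t\triangleq\Psi^t\Delta_0+\frac{\alpha_1d}{\omega}\sum_{i=0}^{t-1}\Psi^i .
\end{align}
In this notation, \cite[Theorem 1]{LYZ} asserts, for every design $\{\M,\fv,\thetav\}$ and $0\leq t\leq T-1$, that
\begin{align}\label{printed}
\Delta_{t+1}\leq U_t .
\end{align}
The argument in \cite[Appendix B]{LYZ} iterates a one-round inequality $t+1$ times, so what it arrives at is
\begin{align}\label{corrected}
\Delta_{t+1}\leq U_{t+1}.
\end{align}
This corrected form is the one used in \cite{Kalarde}. The argument also multiplies the left inequality of \eqref{range} by $1-2\alpha_2d$, and so it tacitly requires $\alpha_2d\leq1/2$.

\subsection{Learning Performance Analysis}
The following bound places no restriction on the design.

\begin{theorem}\label{main}
Assume A1, A2, and A4, let $\lambda=1/\omega$, and use the transceiver \eqref{transceiver}. For every $\{\M,\fv,\thetav\}$ and $0\leq t\leq T$,
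\begin{align}\label{bound}
\Delta_t\leq\rho^t\Delta_0+\frac{\alpha_1d}{2\omega}\sum_{i=0}^{t-1}\rho^i,
\qquad
\rho\triangleq
\begin{cases}
1-\frac\mu\omega(1-\alpha_2d), & \alpha_2d\leq1,\\
\alpha_2d, & \alpha_2d>1.
\end{cases}
\end{align}
\end{theorem}
\begin{proof}
The whole argument is in Appendix~\ref{app:main}.
\end{proof}

Both forms of \cite[Theorem 1]{LYZ} follow by comparing \eqref{bound} with \eqref{U}.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{main}:
\begin{enumerate}
\item[(i)] If $\alpha_2d\leq\Psi$, and in particular if $\alpha_2d\leq1$, then \eqref{corrected} holds for $0\leq t\leq T-1$.
\item[(ii)] If $\alpha_2d\leq1$, then \eqref{printed} holds as printed for $1\leq t\leq T-1$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\alpha_2d\leq1$, then $\mu\leq\omega$ gives $\alpha_2d\leq\rho\leq\min\{1,\Psi\}$. If $1<\alpha_2d\leq\Psi$, then $\rho=\alpha_2d\leq\Psi$. In both cases $0\leq\rho\leq\Psi$, which proves (i). For (ii), apply \eqref{bound} at $t+1$. Since $\rho\leq\min\{1,\Psi\}$ and $t\geq1$, we have $\rho^{t+1}\leq\Psi^t$ and
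$\sum_{i=0}^{t}\rho^i\leq1+\sum_{i=0}^{t-1}\Psi^i\leq2\sum_{i=0}^{t-1}\Psi^i$.
\end{proof}

\begin{remark}
For $\alpha_2d<1$, the bound \eqref{bound} tends to $\alpha_1d/(2\mu(1-\alpha_2d))$ as $t\to\infty$. It is also nondecreasing in $d$ for all $d\geq0$. The design rule of \cite{LYZ}, which is to minimize $d$, is therefore supported without any smallness condition.
\end{remark}

\subsection{Further Discussions}
The proof in \cite{LYZ} separates the selection error from the communication error and traces each one back to the individual samples. Appendix~\ref{app:main} invokes A4 once, to place all the gradients in a ball. This shortens the argument in three places.
\begin{itemize}
\item The sampling estimate of \cite[Section 3.1]{FS}, which \cite{LYZ} imports and \cite{Yan} rederives, reweights the used and unused terms and bounds the two groups in turn. Here the gradients are centered at $\av$. The active devices then cancel, and only the diameter of the ball is needed.
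\item The transceiver optimization in \cite[Lemma 2]{LYZ} and the four-step variance estimate in \cite[Appendix B]{LYZ} are replaced by substitution and the radius of the ball. Whether \eqref{transceiver} is optimal is irrelevant.
\item The triangle and AM--GM inequalities that separate the two errors are dropped, because the noise has zero mean. This saves the factor of two that proves Corollary~\ref{cor}(ii).
\end{itemize}
The individual tools are not ours. Inequalities \eqref{square} and \eqref{range} and the constant $4q^2$ appear in \cite{FS}. The zero-mean cancellation is used in \cite{Yan}, and the absorption of $\alpha_2\norm{\nabla F}^2$ into the rate is used in \cite{Chen,AS,LYZ}. We contribute the shorter route through them, the bound for all designs, and the exact range of validity.

The proof does not use A3, and it uses only the first two moments of the noise. It treats one round at a time, so its one-round inequality also applies to the time-varying channels of \cite{Kalarde}.

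\section{Counterexamples}\label{sec:examples}
This section is not needed for the results above. It shows that the restrictions in Corollary~\ref{cor} come from the original statement and not from our proof.

\begin{proposition}\label{prop}
Let $0<\mu\leq\omega$ and $\xi>0$. Among the systems that satisfy A1--A4 with these $\mu,\omega$ and with $\lambda=1/\omega$ and $\alpha_2d=\xi$:
\begin{enumerate}
\item[(i)] there is one with $\Delta_1>\Delta_0=0$;
\item[(ii)] for each $s\in(0,\xi)$, there is one with $\alpha_1=0$ and $\Delta_t>s^t\Delta_0>0$ for all $t\geq1$.
\end{enumerate}
\end{proposition}
\begin{proof}
The two systems are constructed in Appendix~\ref{app:examples}.
\end{proof}

Since $U_0=\Delta_0$, part (i) refutes \eqref{printed} at $t=0$, however small $d$ is.

Next suppose that $\alpha_2d>\Psi$. By the proof of Corollary~\ref{cor}, this forces $\alpha_2d>1$ and hence $\Psi>1$. Part (ii) with $s=\Psi$ then gives $\Delta_{t+1}>U_{t+1}>U_t$ in every round. Thus \emph{the corrected bound \eqref{corrected} holds for all systems with given $\mu$, $\omega$, and $\alpha_2d$ if and only if $\alpha_2d\leq\Psi$.}

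Any value $\alpha_2d>1$ exceeds $\Psi$ once $\mu/\omega$ is small, so the constant $1$ in Corollary~\ref{cor}(ii) cannot be raised. In the remaining range $1<\alpha_2d\leq\Psi$ we claim only the corrected form. By part (ii), the printed form can fail there whenever $(\alpha_2d)^{t+1}>\Psi^t$. Part (ii) also shows that the rate $\rho=\alpha_2d$ in Theorem~\ref{main} is the best possible for $\alpha_2d>1$.

\section{Conclusions}\label{sec:end}
We proved the convergence bound for RIS-enabled over-the-air FL from one ball of gradients and one descent inequality. The result is stronger than the original bound, covers every design, and yields the corrected original theorem on the whole parameter range where that theorem is true. It would be interesting to find an equally short analysis for several local updates per round.

\appendices
\section{Proof of Theorem \ref{main}}\label{app:main}
Condition on $\wv_t$, and let $\E_t$ be the expectation over the noise of round $t$. Put $\gv=\nabla F(\wv_t)$ and $R^2=\alpha_1+\alpha_2\norm{\gv}^2$. By A4, the ball of radius $R$ about the origin contains all sample gradients. It therefore contains their averages $\gv_m$ and $\av$. Since $\sum_{m\in\M}K_m(\gv_m-\av)=\mathbf 0$ and $D\nu_m^2\leq\norm{\gv_m}^2\leq R^2$, \eqref{transceiver} and \eqref{step} give
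\begin{align}\label{ball}
\norm{\gv-\av}=\Big\lVert\sum_{m\notin\M}\frac{K_m}{K}(\gv_m-\av)\Big\rVert\leq2qR,
\qquad
\E_t\norm{\zv}^2\leq\frac{D\sigma_n^2}{K_\M^2\eta}\leq d_nR^2 .
\end{align}
Consequently,
\begin{align*}
\E_t[\delta(\wv_{t+1})]
&\overset{(a)}{\leq}\delta(\wv_t)+\frac{\norm{\gv-\av}^2+\E_t\norm{\zv}^2-\norm{\gv}^2}{2\omega}\\
&\overset{(b)}{\leq}\delta(\wv_t)+\frac{(\alpha_2d-1)\norm{\gv}^2+\alpha_1d}{2\omega}
\overset{(c)}{\leq}\rho\,\delta(\wv_t)+\frac{\alpha_1d}{2\omega},
\end{align*}
where $(a)$ is \eqref{square} with $\uv=-(\av+\zv)/\omega$ and $\E_t\zv=\mathbf 0$; $(b)$ is \eqref{ball} with $4q^2+d_n=d$; and $(c)$ is the left half of \eqref{range} if $\alpha_2d\leq1$ and the right half otherwise. Taking expectations gives $\Delta_{t+1}\leq\rho\Delta_t+\alpha_1d/(2\omega)$. As $\rho\geq0$, induction on $t$ yields \eqref{bound}. \hfill$\square$

\section{Proof of Proposition \ref{prop}}\label{app:examples}
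Take $D=M=2$, $N=1$, $\fv=1$, $\hv_1(\thetav)=\hv_2(\thetav)=1$, and $P_0=1$. Both systems have the global loss
$F(\wv)=\frac12(\omega\,w[1]^2+\mu\,w[2]^2)$,
which satisfies A1--A3 with $\wv^\star=\mathbf 0$.

(i) Each device holds one sample, and both devices are active. The two losses are $F(\wv)\pm\uv^T\wv$ with $\uv=(1,-1)^T$. Since $\norm{\nabla F\pm\uv}^2\leq4+2\norm{\nabla F}^2$, A4 holds with $\alpha_1=4$ and $\alpha_2=2$. Here $d=\sigma_n^2/4$, so $\sigma_n^2=2\xi$ gives $\alpha_2d=\xi$. Start at $\wv_0=\mathbf 0$. In the first round $\av=\mathbf 0$ and $\nu_1=\nu_2=\eta=1$. Hence $\wv_1=-\zv/\omega$ is almost surely nonzero, and $\Delta_1>0=\Delta_0$.

(ii) Choose a rational $\gamma>0$ with $s<\gamma^2<\xi$, and put $\beta=1+\gamma$. Let $\M=\{1\}$, and choose $K_1,K_2$ so that $q=K_2/K=\gamma/(2\beta)$. Give every sample of device $1$ the loss $\beta F$ and every sample of device $2$ the loss $-\beta F$. These losses average to $(1-2q)\beta F=F$, and A4 holds with $\alpha_1=0$ and $\alpha_2=\beta^2$. Moreover, $\alpha_2d=\gamma^2+\beta^2\sigma_n^2$, which equals $\xi$ for a suitable $\sigma_n^2>0$.

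Start at $\wv_0=(1,0)^T$. Since $\av=\beta\nabla F(\wv_t)$, the first coordinate of \eqref{step} is
\begin{align*}
w_{t+1}[1]=-\gamma\,w_t[1]-z[1]/\omega .
\end{align*}
The noise has zero conditional mean, so $\E[w_{t+1}[1]^2]\geq\gamma^2\,\E[w_t[1]^2]$. Therefore $\Delta_t\geq\frac\omega2\gamma^{2t}=\gamma^{2t}\Delta_0>s^t\Delta_0$ for $t\geq1$. \hfill$\square$

\begin{remark}
A1--A4 allow the concave sample losses used in (ii), but \eqref{printed} and \eqref{corrected} can also fail with convex nonnegative ones. Take $K_1=1$ and $K_2=2$, with losses $3F$ on device $1$ and $0$ on device $2$. Let $\M=\{1\}$, $\sigma_n^2=2/9$, and $\mu/\omega=1/35$. Then $\alpha_1=0$, $\alpha_2=9$, $d=2$, and $U_t=2^t\Delta_0$. From $\wv_0=(1,0)^T$, the recursion above holds with $\gamma=2$ and gives $\Delta_t\geq4^t\Delta_0$.
\end{remark}

\end{document}
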